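# Cubic and quartic worst-case lower bounds for linearizing non-Hermitian eigenvalue problems with a quadratic rational eigenvector nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue problem $Av=\lambda Bv+\frac{v^{\mathsf H}Pv}{v^{\mathsf H}Qv}Cv$, with Hermitian $n\times n$ matrices and $B,Q$ positive definite, generically has at most $n^2$ eigenvalues. Janssens, Meerbergen and Michiels recently embedded them in the spectrum of a pencil of size $2n^2-n$. We show that no linearization of quadratic size covers the non-Hermitian problem. Let $B$ be nonsingular and $Q$ positive definite. If $P$ is Hermitian, the largest number of simple eigenpairs is exactly $n^3$. We give a linearization of size $n^3$ for generic data, and this size cannot be reduced. If in addition $C$ is Hermitian and $B=Q$, the largest number is exactly $n^3-n^2+n$. One non-real diagonal entry in an otherwise Hermitian problem already allows $\frac4{27}n^3-O(n)$ eigenvalues. If only $P$ is non-Hermitian, the largest number of simple eigenpairs is of order $n^4$. All lower bounds hold on open subsets of the respective classes.

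## 1. Introduction

We study the nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv)

$$
Av=\lambda Bv+\frac{v^{\mathsf H}Pv}{v^{\mathsf H}Qv}\,Cv, \tag{1.1}
$$

where $A,B,C,P,Q\in\mathbb C^{n\times n}$, $n\ge2$, $B$ is nonsingular and $Q$ is Hermitian positive definite. An eigenpair consists of $\lambda\in\mathbb C$ and a nonzero $v\in\mathbb C^n$, taken up to scaling. The set of Hermitian $n\times n$ matrices is denoted by $H_n$.

Nonlinearities of this kind are modelled on the Gross–Pitaevskii equation. Its discretization is Hermitian for a closed system, while gain, loss or absorption make it non-Hermitian. The stationary states of such a model with two modes are analyzed in [5].

A *linearization* of (1.1) is a regular matrix pencil whose spectrum contains every eigenvalue of (1.1). Claes, Jarlebring, Meerbergen and Upadhyaya [3] constructed linearizations for quotients of linear forms in $v$, without any symmetry assumption. Polynomial dependence on $v$ is treated by resultants and contour integration in [4]. A class of quadratic nonlinearities of low rank is converted to eigenvalue nonlinearities in [7].

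The closest work is that of Janssens, Meerbergen and Michiels [6], who consider (1.1) with $A,C,P\in H_n$ and $B\succ0$. They prove that there are at most $n^2$ eigenvalues if an associated polynomial system has finitely many solutions, and they construct a linearization of size $2n^2-n$. One might expect the symmetry to be only a convenience. It is not needed in [3], and if $v^{\mathsf H}$ is replaced by $v^{\mathsf T}$, the bound $n^2$ on isolated eigenpairs holds without it (Remark 2.6).

In this paper we show that the symmetry is essential, and we measure the cost of giving it up. Table 1 lists our bounds on the largest number of simple eigenpairs, as defined in Section 2. Each lower bound is attained with distinct eigenvalues on an open subset of its class. It therefore bounds the size of every linearization there, however the pencil is obtained from the data.

| Class | Further assumptions | Lower bound | Upper bound |
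|---|---|---|---|
| I | $P\in H_n$ | $n^3$ | $n^3$ |
| II | $C,P\in H_n$, $B=Q$ | $n^3-n^2+n$ | $n^3-n^2+n$ |
| III | as in II, and $A+\mathrm i\,e_1e_1^{\mathsf T}\in H_n$ | $\frac4{27}n^3-O(n)$ | $n^3-n^2+n$ |
| IV | $A,C\in H_n$, $B=Q$ | $\frac1{64}n^4-O(n^2)$ | $\frac12(n^4+n^2)$ |

*Table 1. Bounds on the largest number of simple eigenpairs of (1.1).*

The lower bounds are the main contribution. A root count alone cannot give them, because it treats $v$ and $\overline v$ as independent unknowns, and there are only $O(n^2)$ parameters with which to turn $n^3$ or more roots into eigenpairs. Our examples use values of $\mu$ at which many eigenvalues of $A-\mu C$ coalesce. We borrow two devices. The first is the intersection of two families of concurrent lines, used by Wilmshurst [11] for harmonic polynomials and by Orevkov and Pakovich [9] for lemniscates. The second is the choice of coefficients of widely separated magnitudes, as in Viro's patchworking [10].

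Section 2 collects perturbation results and proves the quartic upper bound. Section 3 gives a linearization of size $n^3$ for class I and derives the cubic upper bounds. Section 4 shows that these are attained in classes I and II. Section 5 treats classes III and IV, and Section 6 states what remains open.

## 2. Problem properties

As in [6], we introduce $\mu=v^{\mathsf H}Pv/v^{\mathsf H}Qv$ and write (1.1) as

$$
M(\lambda,\mu)v=0,\qquad v^{\mathsf H}S(\mu)v=0, \tag{2.1}
$$

where $M(\lambda,\mu)=A-\lambda B-\mu C$ and $S(\mu)=P-\mu Q$. If $P\in H_n$, then $\mu$ is real, but $\lambda$ need not be. An eigenvector determines both $\mu$ and $\lambda$.

**Definition 2.1.** An eigenpair is *simple* if the derivative over $\mathbb R$ of the map $(\lambda,\mu,v)\mapsto(Mv,\,v^{\mathsf H}Sv)$ from $\mathbb C^{n+2}$ to $\mathbb C^{n+1}$ is surjective at that eigenpair.

Equivalently, (2.1) has a nonsingular real Jacobian once $v$ is normalized by a linear equation. By the implicit function theorem, a simple eigenpair is isolated and has a unique simple continuation under small perturbations of the matrices.

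For fixed $B,C,Q$ and almost all $(A,P)$, every eigenpair is simple. This follows from Sard's theorem, since the map becomes a submersion when $A$ and $P$ are included among the variables. The same holds with $P$ restricted to $H_n$. In that case apply Sard's theorem with real $\mu$ and target $\mathbb C^n\times\mathbb R$, and note that $\operatorname{Im}(v^{\mathsf H}Sv)=-(\operatorname{Im}\mu)\,v^{\mathsf H}Qv$.

**Lemma 2.2.** *Consider finitely many distinct simple eigenpairs of (1.1).*

*(a) Their eigenvalues can be made distinct by an arbitrarily small perturbation of $A$. If their values of $\mu$ are nonzero, one may perturb $C$ instead.*

*(b) Their values of $\mu$ can be made distinct by arbitrarily small perturbations of $A$ and $P$, the perturbation of $P$ being Hermitian.*

*Proof.* Take two of the solutions, $(\lambda_1,\mu_1,v_1)$ and $(\lambda_2,\mu_2,v_2)$. The vectors are linearly independent, so some $y$ satisfies $y^{\mathsf H}v_1=0$ and $y^{\mathsf H}v_2=1$. Let $\varepsilon>0$ be small.

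Replacing $A$ by $A+\varepsilon Bv_2y^{\mathsf H}$ leaves the first solution unchanged and moves the second to $(\lambda_2+\varepsilon,\mu_2,v_2)$. Replacing $C$ by $C-\varepsilon\mu_2^{-1}Bv_2y^{\mathsf H}$ has the same effect. Replacing $(A,P)$ by
$$
\big(A+\varepsilon Cv_2y^{\mathsf H},\ P+\varepsilon(v_2^{\mathsf H}Qv_2)\,yy^{\mathsf H}\big)
$$
leaves the first unchanged and moves the second to $(\lambda_2,\mu_2+\varepsilon,v_2)$.

In each case one coincidence can be removed. For small $\varepsilon$ the other eigenpairs persist and no new coincidence arises. Finitely many steps complete the proof. ∎

Multiplying (1.1) by $B^{-1}$ gives a problem with $B=I$. In that form, the change of basis

$$
(A,C,P,Q)\ \longmapsto\ (X^{-1}AX,\ X^{-1}CX,\ X^{\mathsf H}PX,\ X^{\mathsf H}QX) \tag{2.2}
$$

preserves eigenvalues and simplicity. So does multiplying $P$ and $Q$ by the same positive number.

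Our examples start from a singular $Q$, so we need a notion of solution that allows this. Let $B=I$. A *branch* is a holomorphic family $(\lambda(\mu),v(\mu))$ in which $\lambda(\mu)$ is an algebraically simple eigenvalue of $A-\mu C$ with eigenvector $v(\mu)$. On a branch we put

$$
\phi(\mu)=v(\mu)^{\mathsf H}S(\mu)\,v(\mu).
$$

**Definition 2.3.** Let $Q\in H_n$, not necessarily definite. A point $(\lambda(\mu_0),\mu_0)$ on a branch is

- a *$\mathbb C$-root* if $\phi(\mu_0)=0$ and the real Jacobian of $\phi$, as a map between planes, is nonsingular at $\mu_0$;
- an *$\mathbb R$-root* if $P\in H_n$, $\mu_0$ is real, and $\mu_0$ is a simple zero of the real function $\phi|_{\mathbb R}$.

Neither notion depends on the scaling of $v(\mu)$, and both are preserved by (2.2).

**Lemma 2.4.** *Both kinds of roots persist under small perturbations of $A,C,P,Q$, where $Q$, and for $\mathbb R$-roots also $P$, stays Hermitian. If $Q\succ0$, distinct roots give distinct simple eigenpairs of (1.1).*

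*Proof.* An algebraically simple eigenvalue and its linearly normalized eigenvector depend analytically on the matrix. Hence $\phi$ and its first derivatives depend continuously on the data, and persistence follows from the implicit function theorem.

At an algebraically simple eigenvalue, the derivative of $Mv$ with respect to $(\lambda,v)$ is surjective. The nearby solutions of $Mv=0$ are $(\lambda(\mu),\mu,\alpha v(\mu))$, and on them $v^{\mathsf H}Sv=|\alpha|^2\phi(\mu)$. Thus a $\mathbb C$-root gives a simple eigenpair.

If $P\in H_n$, then $\operatorname{Im}\phi=-(\operatorname{Im}\mu)\,v^{\mathsf H}Qv$. At an $\mathbb R$-root the Jacobian of $\phi$ is therefore triangular, with diagonal entries $(\phi|_{\mathbb R})'(\mu_0)$ and $-v^{\mathsf H}Qv$. For $Q\succ0$ both are nonzero, so the point is also a $\mathbb C$-root. Finally, the eigenpairs are distinct because $v$ determines $(\lambda,\mu)$. ∎

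For a general upper bound we use the multihomogeneous Bézout theorem [8]. Consider $n_1+\dots+n_k$ equations on $\mathbb P^{n_1}\times\dots\times\mathbb P^{n_k}$, where the $l$-th has multidegree $(d_{l1},\dots,d_{lk})$. The theorem bounds the number of isolated solutions by the coefficient of $a_1^{n_1}\cdots a_k^{n_k}$ in $\prod_l(d_{l1}a_1+\dots+d_{lk}a_k)$.

**Theorem 2.5.** *The NEPv (1.1) has at most $\frac12(n^4+n^2)$ simple eigenpairs.*

*Proof.* Append to (2.1) the conjugate equations
$$
(\overline A-\lambda'\overline B-\mu'\overline C)u=0,\qquad v^{\mathsf T}(\overline P-\mu'\overline Q)u=0,
$$
and replace $v^{\mathsf H}$ by $u^{\mathsf T}$ in (2.1). Homogenize in the four groups $v$, $(\lambda,\mu)$, $u$ and $(\lambda',\mu')$. This gives $2n+2$ equations on $\mathbb P^{n-1}\times\mathbb P^2\times\mathbb P^{n-1}\times\mathbb P^2$.

A simple eigenpair gives the solution with $(u,\lambda',\mu')=(\overline v,\overline\lambda,\overline\mu)$. It is isolated, because its Jacobian is the complexification of a nonsingular real Jacobian. The Bézout number is the coefficient of $a^{n-1}b^2c^{n-1}d^2$ in
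$$
(a+b)^n(c+d)^n(a+b+c)(a+c+d).
$$
Only the part $(a+b)(c+d)+ac$ of the product of the last two factors contributes. The coefficient is $\binom{n+1}2^2+\binom n2^2=\frac12(n^4+n^2)$. ∎

**Remark 2.6.** With $v^{\mathsf T}$ in place of $v^{\mathsf H}$, no conjugate equations are needed. The Bézout number is then the coefficient of $a^{n-1}b^2$ in $(a+b)^n(2a+b)$, which is $n^2$. The growth in Table 1 thus needs both complex conjugation and a loss of symmetry.

**Example 2.7.** The bound $n^2$ fails already for $n=2$. Take $B=Q=I$ and
$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad P=\begin{bmatrix}-5&0\\0&7\end{bmatrix}.
$$
For $v=(1,z)^{\mathsf T}$, the equations become
$$
\lambda=(1-\mu)z,\qquad z^2=\frac{\mu+1}{\mu-1},\qquad \mu=\frac{7|z|^2-5}{|z|^2+1}.
$$
They hold for $(\mu,z^2)=(3,2)$, $(-2,\frac13)$ and $(-\frac15,-\frac23)$. This gives the six eigenvalues $\pm\sqrt8$, $\pm\sqrt3$ and $\pm\mathrm i\sqrt{24}/5$.

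## 3. Linearization

In this section $P\in H_n$, and we normalize to $B=I$. The construction is a variant of the operator determinants of Atkinson [1]. The restriction to symmetric tensors follows [3, 6], and the vector $w$ below is modelled on the bordered system of [6].

For $X\in\mathbb C^{n\times n}$, let $X_{[k]}$ denote the action of $X$ on the $k$-th factor of $\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$. Let $\Pi_{kl}$ exchange factors $k$ and $l$. Write $\mathcal S_{kl}$ and $\mathcal K_{kl}$ for its eigenspaces with eigenvalues $1$ and $-1$. The spaces
$$
\mathcal X=\mathcal S_{12}\times\mathcal K_{23},\qquad \mathcal Y=\mathcal K_{12}\times\mathcal S_{23}
$$
both have dimension $n\binom{n+1}2+n\binom n2=n^3$. For $z=(f,g)\in\mathcal X$, put
$$
\begin{aligned}
D_0z&=(I+\Pi_{23})Q_{[2]}f+(C^{\mathsf H}_{[2]}-C^{\mathsf H}_{[3]})g,\\
D_2z&=(I+\Pi_{23})P_{[2]}f+(A^{\mathsf H}_{[2]}-A^{\mathsf H}_{[3]})g.
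\end{aligned}
$$
Both lie in $\mathcal S_{23}$. We define three linear maps from $\mathcal X$ to $\mathcal Y$ by
$$
\begin{aligned}
\Delta_0z&=\big((C_{[1]}-C_{[2]})f,\ \ D_0z\big),\\
\Delta_1z&=\big((C_{[1]}A_{[2]}-A_{[1]}C_{[2]})f,\ \ A_{[1]}D_0z-C_{[1]}D_2z\big),\\
\Delta_2z&=\big((A_{[1]}-A_{[2]})f,\ \ D_2z\big),
\end{aligned}
$$
and identify them with $n^3\times n^3$ matrices in fixed bases.

**Theorem 3.1.** *Let $P\in H_n$ and $B=I$. If $(\lambda,\mu,v)$ solves (2.1) with $v\neq0$, there is a nonzero $z\in\mathcal X$ such that*
$$
\Delta_1z=\lambda\Delta_0z,\qquad \Delta_2z=\mu\Delta_0z .
$$

*Proof.* Choose $x\ne0$ with $M^{\mathsf H}x=0$. We first find $w\in\mathbb C^n$ and $\alpha\in\{0,1\}$ with
$$
M^{\mathsf H}w+\alpha Sv=0.
$$
If the null space of $M$ has dimension one, the range of $M^{\mathsf H}$ is $v^\perp$. It contains $Sv$, so we can take $\alpha=1$. Otherwise, take $\alpha=0$ and a null vector $w$ of $M^{\mathsf H}$ independent of $x$. In both cases
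$$
f=\alpha\,v\otimes v\otimes x,\qquad g=v\otimes(w\otimes x-x\otimes w)
$$
define a nonzero $z=(f,g)\in\mathcal X$.

Because $\mu$ is real, $M^{\mathsf H}=A^{\mathsf H}-\overline\lambda I-\mu C^{\mathsf H}$. Multiples of the identity cancel in the differences, so
$$
(\Delta_2-\mu\Delta_0)z=\big((M_{[1]}-M_{[2]})f,\ \ (I+\Pi_{23})S_{[2]}f+(M^{\mathsf H}_{[2]}-M^{\mathsf H}_{[3]})g\big).
$$
The first component vanishes because $Mv=0$. The second equals
$$
(I+\Pi_{23})\big(v\otimes(\alpha Sv+M^{\mathsf H}w)\otimes x\big)=0.
$$
Hence $\Delta_2z=\mu\Delta_0z$.

For the other equation, the first components agree because
$$
Cv\otimes Av-Av\otimes Cv=\lambda\,(Cv\otimes v-v\otimes Cv).
$$
The tensor $D_0z$ has $v$ as its first factor, and $D_2z=\mu D_0z$. The second component of $\Delta_1z$ is therefore $(A-\mu C)_{[1]}D_0z=\lambda D_0z$. ∎

The pencil $(\Delta_1,\Delta_0)$ is thus a linearization whenever $\Delta_0$ is nonsingular. The next lemma describes the null space of $\Delta_0$.

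**Lemma 3.2.** *Suppose that $C$ has $n$ distinct eigenvalues, with eigenvectors $v_1,\dots,v_n$. Then the nullity of $\Delta_0$ is the number of ordered pairs $(i,j)$ with $v_j^{\mathsf H}Qv_i=0$. The same holds for $\Delta_2$, with $(A,P)$ in place of $(C,Q)$.*

*Proof.* Let $Cv_i=c_iv_i$, and let $x_1,\dots,x_n$ be the basis with $v_i^{\mathsf H}x_j=\delta_{ij}$. Then $C^{\mathsf H}x_j=\overline{c_j}x_j$. The first component of $\Delta_0(f,g)$ vanishes exactly when
$$
f=\sum_{i,j}f_{ij}\,v_i\otimes v_i\otimes x_j .
$$
Next,
$$
(C^{\mathsf H}_{[2]}-C^{\mathsf H}_{[3]})\big(v_i\otimes(x_j\otimes x_k-x_k\otimes x_j)\big)=(\overline{c_j}-\overline{c_k})\,v_i\otimes(x_j\otimes x_k+x_k\otimes x_j).
$$
This operator is therefore injective on $\mathcal K_{23}$. Its image consists of the tensors in $\mathcal S_{23}$ whose coefficients at all $v_i\otimes x_j\otimes x_j$ vanish. The corresponding coefficient of $(I+\Pi_{23})Q_{[2]}f$ is $2f_{ij}\,v_j^{\mathsf H}Qv_i$. So $f$ extends to a null vector $(f,g)$ exactly when all these products vanish, and $g$ is then unique. The proof for $\Delta_2$ is identical. ∎

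**Theorem 3.3.** *Let $P\in H_n$.*

*(a) For generic data, $(\Delta_1,\Delta_0)$ is a linearization of (1.1) of size $n^3$.*

*(b) The NEPv (1.1) has at most $n^3$ simple eigenpairs.*

*(c) If also $C\in H_n$ and $B=Q$, it has at most $n^3-n^2+n$ simple eigenpairs.*

*Proof.* The determinant of $\Delta_0$ is a polynomial in the real and imaginary parts of the entries of $C$ and $Q$. By Lemma 3.2 it is nonzero for $Q=I$ and $C=V\operatorname{diag}(1,\dots,n)V^{-1}$, where $V$ is nonsingular with positive entries. With Theorem 3.1, this proves (a). In the same way, $\Delta_2$ is nonsingular for generic $(A,P)\in\mathbb C^{n\times n}\times H_n$.

Suppose there are $K$ simple eigenpairs. By Lemma 2.2(b) we may assume that their values of $\mu$ are distinct. After a further small perturbation of $(A,P)$, we may also assume that $\Delta_2$ is nonsingular. Then $\det(\Delta_2-\mu\Delta_0)$ is a nonzero polynomial of degree at most $\operatorname{rank}\Delta_0$, and it has at least $K$ zeros by Theorem 3.1. Hence $K\le\operatorname{rank}\Delta_0\le n^3$, which is (b).

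For (c), a congruence of all five matrices gives $B=Q=I$. A small Hermitian perturbation makes the eigenvalues of $C$ distinct. Its eigenvectors are orthogonal, so Lemma 3.2 gives $\operatorname{rank}\Delta_0=n^3-n(n-1)$. ∎

## 4. Problems with the largest number of simple eigenpairs

We now show that both bounds of Theorem 3.3 are attained for every $n\ge2$. In the limits below, convergence in $C^1$ means uniform convergence of functions and first derivatives on compact sets. Zeros with nonsingular derivative persist under such convergence.

### 4.1. Two families of lines

The following configuration is the one used in [9, 11].

**Lemma 4.1.** *For all $p,q\ge1$ there is a polynomial $h$ of degree $q$ such that*
$$
\operatorname{Im}\tau^p=0,\qquad \operatorname{Re}h(\tau)=0
$$
*has $pq$ solutions $\tau\in\mathbb C\setminus\{0\}$, each with nonsingular real Jacobian. If $p=q$, then $h$ can be taken monic.*

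*Proof.* Take $h(\tau)=\omega(\tau-a)^q$ with $|\omega|=1$. The first equation defines $p$ lines through $0$, and the second defines $q$ lines through $a$. Choose $\omega$ so that no line of one family is parallel to a line of the other. For $p=q$, the value $\omega=1$ does this. Choose $a$ with $\operatorname{Im}a^p\ne0$ and $\operatorname{Re}(\omega a^q)\ne0$, so that neither family passes through the centre of the other.

The families then cross transversally in $pq$ distinct points other than $0$ and $a$. The gradient of each equation is nonzero away from its centre, so the Jacobians are nonsingular. ∎

### 4.2. Weighted cyclic shifts

In the rest of this section we index coordinates by $0,\dots,n-1$ and write $e_n=e_0$ and $v_n=v_0$. Let $B=I$, and define $A$ and $C$ by

$$
A-\mu C=\sum_{k=0}^{n-1}\ell_k(\mu)\,e_{k+1}e_k^{\mathsf T},\qquad \ell_k(\mu)=-k-\mu\quad(1\le k\le n-1), \tag{4.1}
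$$

where either $\ell_0(\mu)=-\mu$ or $\ell_0(\mu)=1$. The characteristic polynomial is $\lambda^n-\ell_0\cdots\ell_{n-1}$. Where the product is nonzero, all eigenvalues are simple and the eigenvectors are

$$
v_0=1,\qquad v_k=\frac{\ell_0\cdots\ell_{k-1}}{\lambda^k}\quad(1\le k\le n). \tag{4.2}
$$

Fix $j$ such that $\ell_j$ is not constant, and put $\mu=-j-t^n$. Then $\ell_j=t^n$, while the other $\ell_k$ are nonzero at $t=0$. Taking a holomorphic $n$-th root of their product, we get $\lambda=t\,u_j(t)$ with $u_j(0)\ne0$. In particular, different small values of $t$ give different $\lambda$. Formula (4.2) becomes

$$
v_k=\begin{cases}u_{jk}(t)\,t^{-k},&0\le k\le j,\\ u_{jk}(t)\,t^{\,n-k},&j<k\le n,\end{cases} \tag{4.3}
$$

where each $u_{jk}$ is holomorphic and nonzero near $0$.

For small $t\ne0$, the variable $t$ is locally a holomorphic function of $\mu$, so these formulas define branches. The parameter $\mu$ is real on the $2n$ rays where $t^n$ is real. The next lemma places $j$ roots on each ray.

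**Lemma 4.2.** *Let $b_1,\dots,b_n\in\mathbb C$, and let $\beta$ be a real affine function with $\beta(-j)>0$ for $1\le j\le n-1$. For $\eta>0$, define $P,Q\in H_n$ by*

$$
v^{\mathsf H}S(\mu)v=\beta(\mu)|v_0|^2+\sum_{k=1}^{n-1}(-1)^k\eta^{2k^2}|v_k|^2+\operatorname{Re}\sum_{k=1}^{n}b_k\eta^{nk}\,\overline{v_0}\,v_k . \tag{4.4}
$$

*For small $\eta$, the data (4.1), (4.4) have at least $n^3-n^2$ distinct $\mathbb R$-roots whose values of $\mu$ tend to points of $\{-1,\dots,-(n-1)\}$ as $\eta\to0$.*

*Proof.* Fix integers $1\le l\le j\le n-1$ and a number $\zeta$ with $\zeta^{2n}=1$. In (4.3), put
$$
t=\eta^{2l-1}\zeta x,\qquad x>0,
$$
and consider $\eta^{2l(l-1)}\phi$ as a function of $x$. Each term is a power of $\eta$ times a function that converges in $C^1$ as $\eta\to0$. We compute the exponents.

For $0\le k\le j$, the diagonal term with index $k$ has exponent
$$
2k^2-2k(2l-1)+2l(l-1)=2(k-l)(k-l+1).
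$$
This is zero for $k=l-1$ and $k=l$, and positive otherwise.

For $1\le k\le j$, the term containing $b_k$ has exponent
$$
k(n-2l+1)+2l(l-1).
$$
This expression is affine in $k$. It equals $n-1+2(l-1)^2$ at $k=1$ and $(n-l)^2+l^2-1$ at $k=n-1$. Both values are positive, so the exponent is positive.

All terms with $k>j$ have positive exponents, because $v_k$ then contains no negative power of $t$. Consequently
$$
\eta^{2l(l-1)}\phi\ \longrightarrow\ (-1)^{l-1}x^{-2l}\,(c_{l-1}x^2-c_l)
$$
in $C^1$, where $c_0=\beta(-j)>0$ and $c_k=|u_{jk}(0)|^2>0$ for $k\geq1$.

The limit has a simple positive zero. Since $\mu$ is a real function of $x$ with nonzero derivative, we obtain an $\mathbb R$-root for small $\eta$. For fixed $j$, different pairs $(l,\zeta)$ give different values of $t$, and hence different roots. Roots with different $j$ have different limits of $\mu$. The total is $\sum_{j=1}^{n-1}2nj=n^3-n^2$. ∎

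### 4.3. Attaining the upper bounds

It remains to find $n^2$ further roots in class I, and $n$ further roots in class II.

**Theorem 4.3.** *For every $n\ge2$ there is a problem (1.1) with $B=I$, $A,P\in H_n$ and $Q\succ0$ that has $n^3$ simple eigenpairs with distinct eigenvalues. Thus $C$ is its only non-Hermitian matrix.*

*Proof.* Take $\ell_0(\mu)=\beta(\mu)=-\mu$, so that $Q=e_0e_0^{\mathsf T}$. Let $h$ be the monic polynomial of Lemma 4.1 for $p=q=n$, and define $b_1,\dots,b_n$ by
$$
h(\tau)=\tau^n+\sum_{k=1}^nb_k\,u_{0k}(0)\,\tau^{n-k}.
$$
Lemma 4.2 supplies $n^3-n^2$ roots with $\mu$ bounded away from zero.

Now use (4.3) with $j=0$ and $t=\eta^n\tau$, and consider $\eta^{-n^2}\phi$. The first term of (4.4) becomes $\tau^n$. The diagonal term with index $k\ge1$ carries $\eta$ to the power
$$
2k^2+2n(n-k)-n^2=k^2+(n-k)^2>0.
$$
The term containing $b_k$ carries $\eta$ to the power $nk+n(n-k)-n^2=0$. On each ray where $\tau^n$ is real, it follows that
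$$
\eta^{-n^2}\phi\ \longrightarrow\ \tau^n+\operatorname{Re}\sum_{k=1}^nb_k\,u_{0k}(0)\,\tau^{n-k}=\operatorname{Re}h(\tau)
$$
in $C^1$. By Lemma 4.1, the limit has $n^2$ simple zeros on these rays in total. Fixing a small $\eta$, we have $n^3$ distinct $\mathbb R$-roots, all with $\mu\ne0$.

In the ordered basis $e_1,\dots,e_n$, the matrix $A$ is strictly lower triangular. Add to it a small real diagonal matrix with distinct entries, and replace $Q$ by $Q+\varepsilon I$ with small $\varepsilon>0$. The roots persist by Lemma 2.4. Now $Q\succ0$, and $A$ has distinct real eigenvalues, so (2.2) makes $A$ real diagonal. Lemma 2.4 gives $n^3$ simple eigenpairs. By Lemma 2.2(a), a small perturbation of $C$ makes their eigenvalues distinct. ∎

**Theorem 4.4.** *For every $n\ge2$ there is a problem (1.1) with $B=Q=I$ and $C,P\in H_n$ that has $n^3-n^2+n$ simple eigenpairs with distinct eigenvalues. Thus $A$ is its only non-Hermitian matrix.*

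*Proof.* Take $\ell_0=\beta=1$ and $b_1=\dots=b_n=0$, so that $Q=0$. Fix $\eta$ so that Lemma 4.2 gives $n^3-n^2$ roots.

This time $C$ is strictly lower triangular in the basis $e_1,\dots,e_n$. As in the preceding proof, a small perturbation followed by (2.2) makes $C$ real diagonal with distinct entries. After a small Hermitian perturbation, the diagonal entries $p_k$ of $P$ are nonzero. Now take $Q=\varepsilon I$. For small $\varepsilon>0$ the roots persist, and their values of $\mu$ stay bounded as $\varepsilon\to0$.

Fix $k$ and put $\mu=x/\varepsilon$, with $x$ near $p_k$. Then
$$
A-\mu C=-\mu\,(C-\varepsilon x^{-1}A).
$$
This matrix has a simple eigenvalue with eigenvector $e_k+O(\varepsilon)$, analytic in $(x,\varepsilon)$. On that branch, $\phi\to p_k-x$ in $C^1$. We obtain one further $\mathbb R$-root for each $k$. These $n$ roots have distinct eigenvectors and satisfy $|\mu|\to\infty$, so they differ from each other and from the earlier roots.

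Divide $P$ and $Q$ by $\varepsilon$. Lemma 2.4 and Lemma 2.2(a), applied to $A$, complete the proof. ∎

**Corollary 4.5.** *On a nonempty open subset of class I, every linearization has size at least $n^3$. The size in Theorem 3.3(a) is therefore the smallest that suffices for generic data. On a nonempty open subset of class II, every linearization has size at least $n^3-n^2+n$.*

*Proof.* Simple eigenpairs with distinct eigenvalues persist under small perturbations, and a regular pencil of size $N$ has at most $N$ eigenvalues. ∎

The examples also give cubic growth in two other settings. The first has the Gross–Pitaevskii structure $P=C$. The second keeps all five matrices Hermitian and gives up only the definiteness of $B$.

**Corollary 4.6.** *Let $n=2k\ge4$.*

*(a) There is a problem (1.1) with $B=Q=I$ and $P=C\in H_n$ that has at least $k^3-k^2+k$ simple eigenpairs with distinct eigenvalues.*

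*(b) There is a problem (1.1) with $A,B,C,P\in H_n$, $Q\succ0$ and $B$ nonsingular that has at least $k^3$ simple eigenpairs with distinct eigenvalues.*

*Proof.* By construction and Lemma 2.4, the eigenpairs in Theorems 4.3 and 4.4 all come from $\mathbb R$-roots.

(a) Let $A_0,C_0,P_0$ be the matrices of Theorem 4.4 in dimension $k$. For large $\kappa>0$, put
$$
A=\begin{bmatrix}A_0&0\\-\kappa^2I&\kappa I\end{bmatrix},\qquad P=C=\begin{bmatrix}C_0&0\\0&P_0\end{bmatrix}.
$$
Near each root, the branch $(\lambda(\mu),x(\mu))$ of the smaller problem extends to a branch with eigenvector $(x,y)$, where
$$
y=\kappa^2\big((\kappa-\lambda)I-\mu P_0\big)^{-1}x=\kappa x+O(1).
$$
Hence $\kappa^{-2}\phi\to x^{\mathsf H}(P_0-\mu I)x$ in $C^1$ as $\kappa\to\infty$. All the roots persist, with distinct values of $\lambda$.

(b) Let $A_0,C_0,P_0,Q_0$ be the matrices of Theorem 4.3 in dimension $k$. Add $\mathrm i\sigma I$ to $A_0$, with $\sigma$ so large that the spectrum of $A_0-\mu C_0$ lies in the open upper half-plane at each of the $k^3$ roots. Put
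$$
A=\begin{bmatrix}0&A_0^{\mathsf H}\\A_0&0\end{bmatrix},\qquad B=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad C=\begin{bmatrix}0&C_0^{\mathsf H}\\C_0&0\end{bmatrix},
$$
and take $P=\operatorname{diag}(P_0,0)$ and $Q=\operatorname{diag}(Q_0,I)$. Then
$$
B^{-1}(A-\mu C)=\operatorname{diag}\big(A_0-\mu C_0,\ A_0^{\mathsf H}-\mu C_0^{\mathsf H}\big).
$$
At each root the two blocks have disjoint spectra. The root is therefore an $\mathbb R$-root of the larger problem, with eigenvector $(x,0)$. In both parts, Lemma 2.4 completes the proof. ∎

## 5. Non-Hermitian terms of low rank

We next show that a non-Hermitian term of rank one in $A$ allows cubic growth, and that a non-Hermitian $P$ of rank at most two allows quartic growth. Both results use a block triangular pencil in which about $n^2$ Taylor coefficients of the eigenvector, up to a constant factor, can be prescribed.

### 5.1. Prescribing Taylor coefficients

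Let $r\ge2$, $s\ge1$, $m\in\{1,2\}$ and $\theta\in\{0,1\}$. Put $n=r+ms$ and $q=rs-1$. Let $J$ be the $r\times r$ matrix of ones. Let $G\in H_r$ have zero diagonal, entries $-\mathrm i$ above it and entries $\mathrm i$ below it. The matrix $G-\mathrm iJ$ is an instance of the classical triangular model for operators with imaginary part of rank one [2].

With $D=\operatorname{diag}(1,\dots,s)$ and $E\in\mathbb C^{ms\times r}$, consider $B=I$ and

$$
A=\begin{bmatrix}G-\mathrm i\theta J&0\\E&I_m\otimes D\end{bmatrix},\qquad C=\begin{bmatrix}J&0\\0&-I\end{bmatrix}. \tag{5.1}
$$

Split $v=(x,y)$ accordingly. We write $x_0$ for the first entry of $x$, and $\psi_k(v)$ for the sum of the entries in the $k$-th block of length $s$ of $y$. For $|z|<1$, define

$$
\lambda(z)=-\mathrm i\,\frac{1+z}{1-z},\qquad \mu(z)=\mathrm i\,\frac{1+z^r}{1-z^r}-\mathrm i\theta,\qquad x(z)=(1,z,\dots,z^{r-1})^{\mathsf T}. \tag{5.2}
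$$

The function $\lambda$ is injective, and $\mu'(z)\ne0$ for $z\ne0$.

**Lemma 5.1.** *There is $z_0\in(0,1)$, independent of $E$, with the following properties.*

*(a) For $0<|z|<z_0$, the number $\lambda(z)$ is an algebraically simple eigenvalue of $A-\mu(z)C$. It has an eigenvector $v(z)=(x(z),y(z))$ that is holomorphic in $|z|<z_0$.*

*(b) Given polynomials $h_1,\dots,h_m$ of degree at most $q$, one can choose $E=E(\delta)$ so that*
$$
\delta^{-q}\,\psi_k\big(v(\delta\tau)\big)\ \longrightarrow\ h_k(\tau)\qquad(\delta\to0^+)
$$
*in $C^1$, for $k=1,\dots,m$.*

*Proof.* For $0\le k\le r-1$, summing two geometric series gives
$$
(Gx(z))_k=\mathrm i\,\frac{1-z^k-z^{k+1}+z^r}{1-z}=\lambda(z)z^k+\big(\mu(z)+\mathrm i\theta\big)\frac{1-z^r}{1-z}.
$$
Thus $x(z)$ is an eigenvector of the first diagonal block of $A-\mu(z)C$. Since $\mu$ depends only on $z^r$, that block has the eigenvalues $\lambda(\zeta z)$ with $\zeta^r=1$. These are distinct for $z\ne0$.

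The second diagonal block has the eigenvalues $j+\mu(z)$ for $1\le j\le s$. Consider the polynomials
$$
\begin{aligned}
d_j(z)&=(1-z^r)\big(\lambda(z)-\mu(z)-j\big)\\
&=-\mathrm i(1+z)(1+z+\dots+z^{r-1})-\mathrm i(1+z^r)+(\mathrm i\theta-j)(1-z^r).
\end{aligned}
$$
The constant coefficient is $-j-\mathrm i(2-\theta)$ and the coefficient of $z^r$ is $j-\mathrm i(2+\theta)$. Both are nonzero. Choose $z_0$ so that no $d_j$ vanishes in $|z|<z_0$. Then $\lambda(z)$ is not an eigenvalue of the second block, and solving the second block row for $y$ proves (a).

For (b), the blocks of $y$ can be treated separately. If $E_1,\dots,E_s$ are the rows of $E$ belonging to the $k$-th block, then
$$
\psi_k(v(z))=(1-z^r)\sum_{j=1}^s\frac{E_jx(z)}{d_j(z)} .
$$
The numerators $E_jx(z)$ are arbitrary polynomials of degree less than $r$.

The $d_j$ are pairwise coprime. Indeed, $d_j-d_l=(l-j)(1-z^r)$, whereas at an $r$-th root of unity $d_j$ equals $-2\mathrm i$ or $-2\mathrm i(r+1)$. By partial fractions, we can therefore obtain
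$$
\psi_k(v(z))=\frac{1-z^r}{d_1(z)\cdots d_s(z)}\,N(z)
$$
for any polynomial $N$ of degree at most $rs-1=q$.

The factor in front of $N$ is nonzero at the origin. Given a polynomial $p$ of degree at most $q$, we may thus choose $N$, linearly in $p$, so that $\psi_k(v(z))-p(z)$ vanishes to order at least $q+1$. By linearity,
$$
|\psi_k(v(z))-p(z)|\le K\,\|p\|\,|z|^{q+1}\qquad(|z|\le z_0/2),
$$
where $\|p\|$ is the largest modulus of a coefficient and $K$ does not depend on $p$.

Take $p(z)=\delta^qh_k(z/\delta)$. Its coefficients stay bounded as $\delta\to0$. Hence $\delta^{-q}\psi_k(v(\delta\tau))=h_k(\tau)+O(\delta)$ uniformly on compact sets. The functions are holomorphic, so their derivatives converge too. ∎

The one-way coupling in (5.1) can be made Hermitian without losing roots.

**Lemma 5.2.** *Suppose that (5.1), with some $P$ and with $Q=0$, has $K$ roots of either kind with distinct values of $\lambda$. Then there is a problem (1.1) with $K$ simple eigenpairs and distinct eigenvalues in which $B=Q=I$, $C\in H_n$, $A+\mathrm i\theta\operatorname{diag}(J,0)\in H_n$, and $P$ is replaced by $Y^{\mathsf H}PY$ for a nonsingular $Y$.*

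*Proof.* Replace the zero block of $A$ by $\varepsilon^2E^{\mathsf H}$, and take $Q=\varepsilon\operatorname{diag}(I,\varepsilon^2I)$. For small $\varepsilon>0$, Lemma 2.4 gives $K$ simple eigenpairs with distinct eigenvalues. Apply (2.2) with $X=\operatorname{diag}(I,\varepsilon^{-1}I)$. This leaves $C$ unchanged and gives
$$
A=\begin{bmatrix}G-\mathrm i\theta J&\varepsilon E^{\mathsf H}\\ \varepsilon E&I_m\otimes D\end{bmatrix},\qquad Q=\varepsilon I.
$$
Finally, divide $P$ and $Q$ by $\varepsilon$. ∎

### 5.2. One non-real diagonal entry

**Theorem 5.3.** *Let $n=r+s$ with $r\ge2$ and $s\ge1$. There is a problem (1.1) with $B=Q=I$, $C,P\in H_n$ and*
$$
A=A_0-\mathrm i\operatorname{diag}(1,0,\dots,0),
$$
*where $A_0$ is real symmetric and tridiagonal, that has at least $r(rs-1)$ simple eigenpairs with distinct eigenvalues. For $s=\lfloor n/3\rfloor$, this number is $\frac4{27}n^3-O(n)$.*

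*Proof.* Take $m=\theta=1$, so that $\mu(z)=2\mathrm iz^r/(1-z^r)$. By Lemma 4.1 and a rotation of the variable, there is a polynomial $h_1$ of degree $q$ such that
$$
\operatorname{Im}(2\mathrm i\tau^r)=0,\qquad\operatorname{Re}h_1(\tau)=0
$$
has $rq$ nonzero solutions with nonsingular Jacobian.

Choose $E(\delta)$ by Lemma 5.1. Take $Q=0$, and define $P\in H_n$ by $v^{\mathsf H}Pv=\operatorname{Re}\big(\overline{x_0}\,\psi_1(v)\big)$. With $z=\delta\tau$ we have
$$
\big(\delta^{-r}\operatorname{Im}\mu,\ \delta^{-q}\phi\big)\ \longrightarrow\ \big(\operatorname{Im}(2\mathrm i\tau^r),\ \operatorname{Re}h_1(\tau)\big)
$$
in $C^1$. For small $\delta$, the system $\operatorname{Im}\mu=\phi=0$ therefore has at least $rq$ solutions with $0<|z|<z_0$ and nonsingular Jacobian. At each of them $\mu$ is a local coordinate, so nonsingularity means $\partial\phi/\partial(\operatorname{Re}\mu)\ne0$. They are thus $\mathbb R$-roots, and their values $\lambda(z)$ are distinct.

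Apply Lemma 5.2. A unitary change of basis takes $\operatorname{diag}(J,0)$ to $\operatorname{diag}(r,0,\dots,0)$. Householder reduction and a diagonal unitary scaling, both fixing the first basis vector, make the Hermitian part of $A$ real and tridiagonal. Dividing $A$ and $C$ by $r$ divides all eigenvalues by $r$ and gives the stated form. ∎

For $n=100$, the dimension of the first numerical example in [6], the theorem gives $148\,070$ eigenvalues. The Hermitian linearization in that dimension has size $19\,900$.

### 5.3. A complex-valued nonlinearity

**Theorem 5.4.** *Let $n=r+2s$ with $r\ge2$ and $s\ge1$. There is a problem (1.1) with $B=Q=I$, $A,C\in H_n$ and $\operatorname{rank}P\le2$ that has at least $(rs-1)^2$ simple eigenpairs with distinct eigenvalues. For $s=\lfloor n/4\rfloor$, this number is $\frac1{64}n^4-O(n^2)$.*

*Proof.* Take $m=2$ and $\theta=0$. Let $h_1(\tau)=\tau^q$, and let $h_2$ be the polynomial of Lemma 4.1 for $p=q$. Choose $E(\delta)$ by Lemma 5.1. Take $Q=0$, and define $P$ by
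$$
v^{\mathsf H}Pv=\operatorname{Im}\big(\overline{x_0}\,\psi_1(v)\big)+\mathrm i\operatorname{Re}\big(\overline{x_0}\,\psi_2(v)\big).
$$
Only the first row and the first column of $P$ contain nonzero entries, so its rank is at most two.

With $z=\delta\tau$ we have
$$
\delta^{-q}\phi\ \longrightarrow\ \operatorname{Im}\tau^q+\mathrm i\operatorname{Re}h_2(\tau)
$$
in $C^1$. The limit has $q^2$ zeros in $\mathbb C\setminus\{0\}$ with nonsingular real Jacobian. Since $\mu$ is a local coordinate for $z\ne0$, a small $\delta$ gives $q^2$ $\mathbb C$-roots with distinct values of $\lambda$. Lemma 5.2 with $\theta=0$ completes the proof. ∎

Theorems 2.5 and 5.4 show that the largest number of simple eigenpairs is of order $n^4$, both in class IV and among all problems (1.1). As in Corollary 4.5, the lower bounds of Theorems 5.3 and 5.4 persist on open subsets of classes III and IV, where they apply to the size of every linearization.

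## 6. Conclusion and outlook

The quadratic size of the linearization in [6] depends on each of the hypotheses $A\in H_n$, $C\in H_n$, $P\in H_n$ and $B\succ0$. Removing any one of them forces at least cubic size in the worst case. When $P$ remains Hermitian, the largest number of simple eigenpairs and the smallest size that suffices for generic data are both $n^3$. In class II, the largest number of simple eigenpairs is $n^3-n^2+n$. Without the symmetry of $P$, it is of order $n^4$.

For classes III and IV we have determined the order of growth but not the leading constant. We also do not know whether cubic growth remains possible when the structure $P=C$ of Corollary 4.6(a) is combined with the single non-real entry of Theorem 5.3. Finally, our constructions use widely separated scales and do not estimate the number of eigenvalues of a typical problem.
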